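# Output regulation MPC for minimum phase systems: a short proof using a zero-cost tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Köhler, Müller and Allgöwer that model predictive control (MPC) with a pure output cost solves the constrained output regulation problem for minimum phase systems. As in that theorem, we consider state feedback, a single-input single-output plant with a Byrnes–Isidori normal form and exponentially input-to-state stable internal dynamics, and a strictly feasible Lipschitz regulator manifold. The guarantees hold on any given sublevel set if the horizon is long enough. The proof rests on one observation: once the outputs that no input can affect are subtracted, the optimal cost is exactly zero near the regulator manifold. Hence, no stabilizability estimate, auxiliary terminal cost or suboptimality index is needed. The argument removes the incremental stabilizability assumption. It also shows that the output vanishes in finite time and that the closed loop is infinite-horizon optimal.

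## I. Introduction

#### Motivation

Classical output regulation starts by solving the regulator equations. Köhler, Müller and Allgöwer [1] showed that MPC can avoid this step. For a minimum phase plant, minimizing the squared output over a long horizon stabilizes the regulator manifold, even under hard constraints [1, Thm. 2]. This is the theorem announced in the abstract of [1], and it is the subject of the present paper. We show that the missing input penalty, which is the main obstacle in the original analysis, can be used to shorten the proof.

#### Related work

The proof in [1] extends a preliminary result [1, Thm. 1], which builds on the detectability framework of Grimm et al. [2]. The output cost is rewritten as a two-term look-ahead cost (cf. [3]) plus a terminal cost, and the value function is bounded using a stabilizing feedback. This leaves an error term in the descent inequality, which a long horizon has to suppress. The later accounts [4, Remark 5] and [5] rely on the same reduction, and we know of no simpler proof. Unconstrained continuous-time systems with a small input weight are treated in [6], also on the basis of [2].

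Several ideas used below are known.

- The Lyapunov function "value plus storage" and the averaging argument along the prediction are from [2]. Their use on sublevel sets follows [1], [7].
- Our storage function is an explicit variant of that in [1, Prop. 4], with linear weights as in [1, App. A] and [4, Remark 3].
- Optimal predictions can reach a terminal set without being constrained to do so [8], compare also [9]. In constrained linear quadratic control, this makes a finite horizon exactly optimal [10].
- The link between short-horizon MPC and input-output linearization is classical [11], and linearizing feedback has been used on invariant sets under constraints [12].

#### Contribution

We charge each input only for the first output that it can affect. With this accounting, the output-zeroing feedback costs nothing, and it is admissible on an invariant neighbourhood of the regulator manifold. Any sufficiently long prediction that starts in a given sublevel set visits this neighbourhood, and can then be continued forever for free. The descent inequality therefore holds without an error term.

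This proves [1, Thm. 2] in full (Corollary 1), without incremental stabilizability and without using any result from [1] or from general MPC theory. Finite-time regulation and infinite-horizon optimality follow under the same conditions (Theorem 1). We do not revisit the input-regularized schemes or the error feedback extension in [1].

#### Outline

Section II states the control problem and the MPC scheme. Section III contains the minimum phase assumptions, the proof and a discussion. Section IV gives the conclusion.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_{\mathcal A}:=\inf_{x'\in\mathcal A}\|x-x'\|$. A superscript $+$ denotes the value at the next time step. Results of [1] are numbered as in its extended version.

## II. Constrained output regulation

We recall the regulation problem (Sec. II-A) and the controller (Sec. II-B) from [1].

### A. Setup

The plant, the exosystem and the tracking error are given by

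$$
x^p_{t+1}=f^p(x^p_t,u_t,w_t),\qquad w_{t+1}=s(w_t),\qquad y_t=h(x^p_t,w_t),
\tag{1}
$$

with continuous $f^p,s,h$. Here $x^p\in\mathbb R^{n_p}$, $u\in\mathbb U\subseteq\mathbb R$, $y\in\mathbb R$, and $w$ lies in a compact set $\mathbb W$ with $s(\mathbb W)\subseteq\mathbb W$. We write $x=(x^p,w)\in\mathbb X:=\mathbb R^{n_p}\times\mathbb W$ and $x^+=f(x,u)$. A trajectory is *admissible* if $(x^p_t,u_t)$ lies in a given set $\mathcal Z^p\subseteq\mathbb R^{n_p}\times\mathbb U$ at each step.

**Assumption 1** (Regulator equations). There are continuous maps $\pi_x,\pi_u$ such that, for all $w\in\mathbb W$,

$$
\pi_x(s(w))=f^p(\pi_x(w),\pi_u(w),w),\qquad h(\pi_x(w),w)=0,
$$

and $(\pi_x(w),\pi_u(w))\in\operatorname{int}\mathcal Z^p$.

The set to be stabilized is the regulator manifold $\mathcal A:=\{x\in\mathbb X\mid x^p=\pi_x(w)\}$. We abbreviate $\sigma(x):=\|x^p-\pi_x(w)\|^2$.

### B. Output regulation MPC

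At time $t$, the controller measures $x_t$ and solves

$$
\begin{aligned}
V_N(x_t):=\min_{u_{\cdot|t}}\ &\sum_{k=0}^{N-1}h(x_{k|t})^2\\
\text{s.t. }\ &x_{0|t}=x_t,\quad x_{k+1|t}=f(x_{k|t},u_{k|t}),\\
&(x^p_{k|t},u_{k|t})\in\mathcal Z^p,\quad k=0,\dots,N-1.
\end{aligned}
\tag{2}
$$

It applies the first input $u_t=u^*_{0|t}$ of an arbitrary minimizer. As in [1], the minimum is taken to be attained whenever (2) is feasible. This holds, e.g., for $\mathcal Z^p$ closed and $\mathbb U$ compact. If (2) is infeasible, we set $V_N=\infty$. The infimum of $\sum_{t\ge0}y_t^2$ over admissible infinite trajectories is denoted by $V_\infty$.

## III. Minimum phase systems

After stating the structural assumptions (Sec. III-A), we construct the zero-cost region (Sec. III-B). We then prove the theorem (Sec. III-C) and compare the argument with the original one (Sec. III-D).

### A. Normal form and zero dynamics

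The following conditions are [1, Ass. 6–8], except that $F_1,F_2$ need not be Lipschitz continuous.

**Assumption 2** (Byrnes–Isidori normal form). There are an integer $d\ge0$ and Lipschitz continuous maps

$$
\Phi=(\Phi_1,\Phi_2):\mathbb X\to\mathbb R^{d+1}\times\mathbb R^{n_p-d-1},\qquad \tilde\Phi:\mathbb R^{n_p}\times\mathbb W\to\mathbb R^{n_p},
$$

with $\tilde\Phi(\Phi(x),w)=x^p$. In the coordinates $\zeta=(z,\eta)=\Phi(x)$, system (1) reads

$$
z^+=\big(z^2,\dots,z^{d+1},F_1(\zeta,w,u)\big),\qquad \eta^+=F_2(\zeta,w,u),\qquad y=z^1,
\tag{3}
$$

where $z^k$ is the $k$-th component of $z$.

**Assumption 3** (Well-defined zero dynamics). There are a continuous map $\tilde\alpha$ and constants $c_{h_1},c_{h_2}>0$ such that, for all $\zeta,w,u$,

$$
c_{h_1}|u-\tilde\alpha(\zeta,w)|\le|F_1(\zeta,w,u)|\le c_{h_2}|u-\tilde\alpha(\zeta,w)|.
\tag{4}
$$

We call $\alpha(x):=\tilde\alpha(\Phi(x),w)$ the *output-zeroing feedback*.

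**Assumption 4** (Minimum phase). Let $\tilde\eta_w:=\Phi_2(\pi_x(w),w)$. There are a function $V_\eta$ and constants $c_l,c_u>0$, $\rho_\eta\in(0,1)$ such that, for all $\zeta=(z,\eta),w,u$,

$$
c_l\|\eta-\tilde\eta_w\|^2\le V_\eta(\eta,w)\le c_u\|\eta-\tilde\eta_w\|^2,
\tag{5a}
$$

$$
V_\eta(\eta^+,s(w))\le\rho_\eta V_\eta(\eta,w)+\|z\|^2+(u-\tilde\alpha(\zeta,w))^2.
\tag{5b}
$$

### B. Shifted cost and zero-cost region

By (3), every trajectory satisfies

$$
z_t=(y_t,\dots,y_{t+d}),\qquad F_1(\zeta_t,w_t,u_t)=y_{t+d+1}.
$$

Define $\ell(x,u):=F_1(\Phi(x),w,u)^2$. By (4), $\ell(x,u)=0$ if and only if $u=\alpha(x)$. For $M:=N-d-1\ge1$, the objective in (2) splits as

$$
\sum_{k=0}^{N-1}h(x_{k|t})^2=\|\Phi_1(x_t)\|^2+\sum_{k=0}^{M-1}\ell(x_{k|t},u_{k|t}).
\tag{6}
$$

The first term does not depend on the inputs. Thus, the MPC minimizes the last sum, still subject to all $N$ constraints, and the minimum is

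$$
\tilde V_N(x):=V_N(x)-\|\Phi_1(x)\|^2\ge0 .
$$

To relate $\ell$ to the state, we use the storage function

$$
S(x):=\frac{V_\eta(\eta,w)+P(z)}{c},\qquad P(z):=2\sum_{k=1}^{d+1}k\,(z^k)^2,\qquad c:=2d+2+c_{h_1}^{-2}.
$$

**Proposition 1.** *Let Assumptions 1–4 hold, and let $\epsilon:=\min\{1-\rho_\eta,\,1/(2d+2)\}\in(0,1)$. There are constants $a,b>0$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U$,*

$$
a\,\sigma(x)\le S(x)\le b\,\sigma(x),
\tag{7a}
$$

$$
S(f(x,u))\le(1-\epsilon)S(x)+\ell(x,u).
\tag{7b}
$$

*Moreover, there is $\delta>0$ such that, from any state in $\Omega:=\{x\in\mathbb X\mid S(x)\le\delta\}$, the feedback $\alpha$ generates an admissible infinite trajectory in $\Omega$ with $\ell\equiv0$. In particular, $\tilde V_N=0$ on $\Omega$.*

*Proof.* **Part I.** Starting in $\mathcal A$, the input $\pi_u(w_t)$ yields $y\equiv0$. Hence,

$$
\Phi(\pi_x(w),w)=(0,\tilde\eta_w),\qquad \alpha(\pi_x(w),w)=\pi_u(w).
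\tag{8}
$$

By (5a), $S(x)$ lies between two positive multiples of

$$
\|z\|^2+\|\eta-\tilde\eta_w\|^2=\|\Phi(x^p,w)-\Phi(\pi_x(w),w)\|^2 .
$$

Since $\Phi$ and $\tilde\Phi$ are Lipschitz continuous, (7a) follows.

**Part II.** The shift in (3) gives $P(z^+)=P(z)-2\|z\|^2+(2d+2)\ell$. By (4), the last term in (5b) is at most $c_{h_1}^{-2}\ell$. Adding the two relations and using $P(z)\le(2d+2)\|z\|^2$, we get

$$
c\,(S^+-S)\le-(1-\rho_\eta)V_\eta-\|z\|^2+c\,\ell\le c\,(-\epsilon S+\ell),
$$

which is (7b).

**Part III.** The set $\{x\in\mathbb X\mid (x^p,\alpha(x))\in\operatorname{int}\mathcal Z^p\}$ is open in $\mathbb X$. By (8) and Assumption 1, it contains the compact set $\mathcal A$. Since $\|x\|_{\mathcal A}^2\le\sigma(x)\le S(x)/a$, it also contains $\Omega$ for small $\delta>0$. Finally, $\ell(x,\alpha(x))=0$, so (7b) shows that $\Omega$ is invariant under $\alpha$. ∎

### C. Theoretical analysis

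Let $Y_N:=\tilde V_N+S$ and $\mathbb X_{\overline Y}:=\{x\in\mathbb X\mid Y_N(x)\le\overline Y\}$. On $\Omega$ we have $Y_N=S$, so $\mathbb X_{\overline Y}$ contains a neighbourhood of $\mathcal A$ for every $\overline Y>0$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\pi_x$ be Lipschitz continuous. Fix $\overline Y>0$ and a horizon*

$$
N>N_{\overline Y}:=d+1+\frac{\overline Y}{\epsilon\delta}.
$$

*For every $x_0\in\mathbb X_{\overline Y}$, the closed loop has the following properties.*

*(a) Problem (2) is feasible at all times and the constraints are satisfied.*

*(b) The regulator manifold is exponentially stable: $\|x_t\|_{\mathcal A}\le C\lambda^t\|x_0\|_{\mathcal A}$, with $C>0$ and $\lambda\in(0,1)$ independent of $x_0$ and $N$.*

*(c) We have $y_t=0$ for all $t\ge N_{\overline Y}$, and $\sum_{t=0}^\infty y_t^2=V_N(x_0)=V_\infty(x_0)$.*

*Proof.* Parts I–III establish (a)–(c), respectively.

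**Part I.** Let $x_t\in\mathbb X_{\overline Y}$, and write $\ell_k:=\ell(x^*_{k|t},u^*_{k|t})$ and $S_k:=S(x^*_{k|t})$. Summing (7b) along the prediction gives

$$
\epsilon\sum_{k=1}^{M}S_k\le S_M+\epsilon\sum_{k=0}^{M-1}S_k\le S_0+\sum_{k=0}^{M-1}\ell_k=Y_N(x_t)\le\overline Y<\epsilon\delta M .
$$

Hence, $x^*_{j|t}\in\Omega$ for some $j\in\{1,\dots,M\}$.

Starting from $x_{t+1}=x^*_{1|t}$, follow this prediction up to $x^*_{j|t}$ and apply $\alpha$ from then on. By Proposition 1, the resulting trajectory is admissible forever and incurs no cost $\ell$ after the switch. Thus, (2) is feasible at $x_{t+1}$, and

$$
\tilde V_N(x_{t+1})\le\sum_{k=1}^{j-1}\ell_k\le\tilde V_N(x_t)-\ell(x_t,u_t).
\tag{9}
$$

Adding (7b) yields

$$
Y_N(x_{t+1})\le Y_N(x_t)-\epsilon S(x_t).
\tag{10}
$$

In particular, $x_{t+1}\in\mathbb X_{\overline Y}$, and (a) follows by induction.

**Part II.** We have $Y_N=S$ on $\Omega$, and $Y_N\le\overline Y\le(\overline Y/\delta)S$ on $\mathbb X_{\overline Y}\setminus\Omega$. Hence, $S\le Y_N\le\gamma S$ on $\mathbb X_{\overline Y}$, with $\gamma:=\max\{1,\overline Y/\delta\}$. By (10) and (7a),

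$$
a\,\sigma(x_t)\le Y_N(x_t)\le(1-\epsilon/\gamma)^t\,\gamma b\,\sigma(x_0).
$$

Let $L_\pi$ be a Lipschitz constant of $\pi_x$. For any $w'\in\mathbb W$, we have $\sqrt{\sigma(x)}\le\|x^p-\pi_x(w')\|+L_\pi\|w-w'\|$. Therefore,

$$
\|x\|_{\mathcal A}\le\sqrt{\sigma(x)}\le(1+L_\pi)\|x\|_{\mathcal A},
$$

which proves (b).

**Part III.** By (10), each step outside $\Omega$ lowers $Y_N$ by at least $\epsilon\delta$. The closed loop thus reaches $\Omega$ at some time $\tau\le\overline Y/(\epsilon\delta)$. In $\Omega$, the identity $\tilde V_N=0$ forces $u_t=\alpha(x_t)$, so the state stays there. Hence, $y_{t+d+1}=0$ for all $t\ge\tau$, and $\tau+d+1\le N_{\overline Y}$. Finally,

$$
\sum_{t=0}^\infty y_t^2=\|\Phi_1(x_0)\|^2+\sum_{t=0}^\infty\ell(x_t,u_t)\overset{(9)}{\le}V_N(x_0)\le V_\infty(x_0)\le\sum_{t=0}^\infty y_t^2,
$$

where the last inequality holds because the closed loop is admissible. ∎

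It remains to check that the region of attraction in [1] is covered. That region is defined through the function

$$
W(x)=c_1V_\eta(\eta,w)+c_2\,z^\top P_zz,
$$

where $c_1,c_2>0$ and $P_z\succ0$ do not depend on $N$. Their particular values play no role here.

**Corollary 1** ([1, Thm. 2]). *Let Assumptions 1–4 hold and let $\pi_x$ be Lipschitz continuous. For every $\overline Y>0$ there is $N'_{\overline Y}$ such that statements (a) and (b) of Theorem 1 hold for all $N>N'_{\overline Y}$ and all $x_0$ with*

$$
2V_N(x_0)-\|\Phi_1(x_0)\|^2+W(x_0)\le\overline Y .
$$

*Proof.* Let $K:=\max\{1,1/c_1\}$. Since $c\ge2d+2$,

$$
Y_N\le\tilde V_N+\|z\|^2+V_\eta\le K\big(2\tilde V_N+\|z\|^2+W\big)=K\big(2V_N-\|z\|^2+W\big).
$$

Apply Theorem 1 at the level $K\overline Y$. ∎

### D. Discussion

**Remark 1** (Comparison with the original proof). The analysis in [1] uses the stage cost $y_t^2+y_{t+d+1}^2$. Its optimal value is positive arbitrarily close to $\mathcal A$, so the cost of extending a prediction has to be estimated and then compensated. Using $y_{t+d+1}^2$ alone makes the extension free. This removes the following ingredients:

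- the incremental stabilizability assumption [1, Ass. 2], the local controller built from it and the resulting bound on the value function [1, Props. 1–2];
- the reformulation of (2) with an auxiliary terminal cost;
- the error term in (9), and with it the suboptimality index and the second lower bound on the horizon.

In addition, the explicit function $P$ replaces an existence theorem for quadratic storage functions. The objects $\alpha$, $S$ and $\Omega$ appear only in the analysis, and the controller is unchanged.

**Remark 2** (Horizon and performance). If $(x^p,\alpha(x))\in\mathcal Z^p$ for all $x$, then $\delta$ can be arbitrarily large and $N\ge d+2$ suffices. This recovers the unconstrained case noted in [1, Remark 7]. That remark also conjectures better guarantees on the horizon and on suboptimality under constraints. Theorem 1(c) settles the part on suboptimality: on $\mathbb X_{\overline Y}$, there is no performance loss once $N>N_{\overline Y}$.

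**Remark 3** (Square MIMO systems). The extension in [1, Remark 6] has the stage cost $\sum_iq_i(y^i)^2$ with $q_i>0$. Each output has a chain of the form (3) with length $d_i+1$ and last entry $F_1^i$, and (4)–(5) hold with norms.

Take $d:=\max_id_i$ and $\ell:=\sum_iq_i(F_1^i)^2$, sum $P$ over the chains, and divide $c$ by $\min_iq_i$. Proposition 1 then holds with the same proof. In place of (6), the objective minus the cost of the initial chain entries lies between $\sum_{k<M}\ell_k$ and $\sum_{k<N}\ell_k$. The proof of Theorem 1 needs only the lower bound for minimizers and the upper bound for candidates, so it carries over.

## IV. Conclusion

Under Assumptions 1–4, the part of the output cost that the input can influence has minimum zero near the regulator manifold. This reduces the minimum phase theorem of [1] to one storage inequality and one candidate trajectory. On the same sublevel sets and for the same horizons, it also gives finite-time regulation and infinite-horizon optimality. With an input penalty or unstable zero dynamics, a zero-cost tail is in general not available, and the analysis in [1], [2], [4] remains the appropriate tool.

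## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022. Extended version: arXiv:2005.12413.

[2] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, pp. 546–558, 2005.

[3] C. O. Aguilar and A. J. Krener, "Model predictive regulation," arXiv:1310.7135, 2013.

[4] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2110.11021.

[5] J. Köhler, M. A. Müller, and F. Allgöwer, "Analysis and design of model predictive control frameworks for dynamic operation – An overview," arXiv:2307.03004, 2023.

[6] T. Westenbroek, A. Siththaranjan, M. Sarwari, C. J. Tomlin, and S. S. Sastry, "On the computational consequences of cost function design in nonlinear optimal control," arXiv:2204.01986, 2022.

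[7] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, pp. 14–21, 2014.

[8] D. Limon, T. Alamo, F. Salas, and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Autom. Control*, vol. 51, pp. 832–836, 2006.

[9] M. Perez, I. Sanchez, F. Fele, and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[10] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 43, pp. 1163–1169, 1998.

[11] M. Soroush and C. Kravaris, "Short horizon nonlinear model predictive control," in *Proc. Int. Conf. Control Applications*, 1995, pp. 943–948.

[12] M. Bacic, M. Cannon, and B. Kouvaritakis, "Constrained control of SISO bilinear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.
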